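# The Price of Linear Constraints on a Typical Bandit Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Known linear constraints can make a pure exploration problem easier or harder, depending on the mean rewards. We determine how much $m$ constraints on $K$ arms can cost on a *typical* instance, whose means come from an unknown smooth prior of scale $\sigma$. Exact identification can require about $(K/m)^m$ samples on all instances at once, and this is essentially tight. Finding an $\epsilon$-good policy costs $\tilde\Theta(m/(\sigma\epsilon)+K/\sigma^2)$ samples: the number of constraints replaces the number of arms in the leading term, and their conditioning plays no role. If the constraints also bind during exploration, a single one raises the cost to $\tilde\Theta(K/(\sigma\epsilon))$. For every fixed polytope and prior, we also determine the cost as $\epsilon\to0$, up to universal constants, by a sum over edges. One prior-free algorithm attains all the bounds for $\epsilon$-good policies.

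## 1 Introduction

In many bandit problems the learner must recommend a distribution over arms that respects quotas or safety limits. Carlsson et al. (2024) formalized this as pure exploration with linear constraints. They showed that the difficulty of a mean vector $\mu$ is governed by its distance to the boundary of a normal cone of the feasible polytope. Their examples show that constraints move these boundaries, so that some instances become easier and others harder. They leave open whether constraints only relocate the difficulty or also create more of it.

**Example 1 (Genre quotas).** A streaming service has thousands of titles and ten quotas on genres. It fixes the quotas before learning any ratings, so it cannot evaluate an instance-dependent bound. It wants to know whether the cost of a more accurate experiment will scale with the catalogue or with the number of quotas. It also wants to know what it would save by suspending the quotas during the experiment.

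This leads to the following question:

*How many samples can $m$ linear constraints cost on a typical instance, and does it matter whether they are enforced during exploration?*

**Our Contributions.** We model a typical instance by a $\sigma$-smooth prior, such as an adversarial mean vector plus a random perturbation of scale $\sigma$. The learner must still be correct on every instance. The table gives the worst case over systems of $1\le m\le K$ constraints and over such priors, per unit of $\log(1/\delta)$.

| Task | Constraints enforced | Typical cost | Tight up to |
|---|---|---|---|
| optimal policy | at the end | $(K/m)^m/\sigma^2$ | $2^{O(m)}K^{O(1)}$ |
| $\epsilon$-good policy | at the end | $m/(\sigma\epsilon)+K/\sigma^2$ | powers of $\log K$ |
| $\epsilon$-good policy | throughout | $K/(\sigma\epsilon)$ | powers of $\log K$ |

The first row is a quantile and the others are averages. For small $\epsilon$, the second row is tight up to a universal constant. We also define an *edge complexity* that gives the cost of each individual polytope as $\epsilon\to0$.

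The upper bounds rest on two lemmas. One is an exact identity for the average squared size of the set of near-optimal policies. The other shows that only $O(m)$ arms typically need to be measured precisely.

### 1.1 Related work

**Constrained pure exploration.** Carlsson et al. (2024) treat exact identification at a fixed instance as $\delta\to0$, and discuss $\epsilon$-good policies without giving bounds. Tang et al. (2024) study unknown costs with a fixed budget. In the worst case over $\mu$, even the unconstrained $\epsilon$-good problem needs order $K/\epsilon^2$ samples (Mannor and Tsitsiklis, 2004).

**Averaging over a prior.** The closest work concerns unconstrained bandits. Komiyama et al. (2021) prove an asymptotic $1/T$ rate for Bayesian simple regret, with a constant given by the prior density of ties. Our edge complexity is an analogue of that constant for polytopes. Jang et al. (2024) show that exact identification has infinite average cost under Gaussian priors. So a $1/\epsilon$ rate is to be expected. What is new here is its coefficient, uniformly over polytopes and at finite $\epsilon$.

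**Experimental design.** Our algorithm is a variant of the Gaussian-width elimination scheme of Katz-Samuels et al. (2020), combined with the parallel simulation of Chen and Li (2015). The contribution is its analysis. Maiti et al. (2026) and Yang and Yuan (2026) use Gaussian widths for related minimax questions.

**Geometry of linear programs.** The perturbation model follows smoothed analysis (Spielman and Teng, 2004). Our hard polytope is a many-fold version of the folding construction of Ben-Tal and Nemirovski (2001). Lemma 2 adapts counting arguments of Clarkson and Shor (1989) and Matoušek (1995), with shifts of the means in place of random sampling. Lemma 1 uses Steiner points of level sets, a tool from convex body chasing (Sellke, 2020).

## 2 Problem formulation

There are $K\ge2$ arms with unknown means $\mu\in\mathbb R^K$. The learner knows the non-empty polytope
$$\mathcal F=\{\pi\in\Delta_{K-1}:B\pi\le c\},\qquad B\in\mathbb R^{m\times K}.$$
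The count $m$ excludes the simplex constraints. Let
$$h(\mu)=\max_{\pi\in\mathcal F}\mu^\top\pi,\qquad \mathcal C_u(\mu)=\{\pi\in\mathcal F:\mu^\top\pi\ge h(\mu)-u\}.$$
The optimal policy $\pi^*$ is unique for almost every $\mu$. A learner is *$(\epsilon,\delta)$-PAC* if, for every $\mu$, it stops at an almost surely finite time $\tau$ and returns a policy in $\mathcal C_\epsilon(\mu)$ with probability at least $1-\delta$.

As in Constrained Track-and-Stop (Carlsson et al., 2024), the learner may first pull each arm once. Afterwards it draws each arm from a history-dependent distribution $w_t\in\Pi$.

- **Scenario 1: End-of-time constraint.** $\Pi=\Delta_{K-1}$.
- **Scenario 2: Anytime constraint.** $\Pi=\mathcal F$.

We make three assumptions.

- **Assumption 1:** The rewards of arm $a$ are $\mathcal N(\mu_a,1)$.
- **Assumption 2:** The prior is *$\sigma$-smooth*: its density satisfies $|\log\rho(\mu)-\log\rho(\lambda)|\le\|\mu-\lambda\|_1/\sigma$.
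- **Assumption 3:** $0<\epsilon\le\sigma\le1$ and $\delta\le1/4$.

Assumption 2 allows dependent coordinates, and holds for any fixed vector plus independent Laplace noise of scale $\sigma$.

Our upper bounds on averages also cover Gaussian perturbations $\mathcal N(\mu^0,s^2I)$, with $\sigma=s/\sqrt{2\log K}$. To see this, continue each coordinate's log-density linearly beyond $\sqrt{2\log K}$ standard deviations. This gives a $\sigma$-smooth majorant of total mass at most $(1+1/K)^K<3$.

**Notations.** $\mathbb E_\mu$ refers to a fixed instance, while $\mathbb E$ also averages over the prior. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We write $\zeta=-\nabla\log\rho$, so $\|\zeta\|_\infty\le1/\sigma$ almost everywhere. The Bernoulli divergence $\mathrm{kl}_\delta=\mathrm{kl}(\delta\|1-\delta)$ is of order $\log(1/\delta)$.

## 3 Lower bounds

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1). If $\mathcal C_\epsilon(\mu)\cap\mathcal C_\epsilon(\lambda)=\emptyset$, then the pull counts of any $(\epsilon,\delta)$-PAC learner satisfy
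$$\sum_a\mathbb E_\mu[N_{a,\tau}]\frac{(\mu_a-\lambda_a)^2}{2}\ge\mathrm{kl}_\delta.\tag{1}$$
All our lower bounds hold even if the learner knows the prior. The proofs are in Appendix A.

### 3.1 Exact identification

Exact identification needs $T_{\mathcal F}(\mu)\,\mathrm{kl}_\delta$ samples (Carlsson et al., 2024), where the characteristic time is given by
$$T_{\mathcal F}(\mu)^{-1}=\sup_{w\in\Pi}\ \inf_{\lambda:\,h(\lambda)>\lambda^\top\pi^*}\ \sum_aw_a\frac{(\mu_a-\lambda_a)^2}2.$$
Without constraints, this is large only near ties. A few constraints can put every instance near a tie.

**Theorem 1 (Exact identification).**

*Part (a):* For $m\ge5$ and $K\ge4m$, there is a polytope with at most $m$ constraints such that, in both scenarios, every $\mu$ with a unique optimum has
$$T_{\mathcal F}(\mu)\ge\frac{(K/m)^{m-4}}{80\,(\max_a\mu_a-\min_a\mu_a)^2}.$$

*Part (b):* In Scenario 1, for every polytope with $1\le m\le K$ constraints and every $\sigma$-smooth prior, with probability at least $1-p$,
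$$T_{\mathcal F}(\mu)\le\frac{8K^4(11K/m)^{m+1}}{p^2\sigma^2}.$$

### 3.2 Lower bounds for $\epsilon$-good policies

**Theorem 2 (Worst-case constraints).** Let $1\le m\le K$. For each bound below, there are a polytope with at most $m$ constraints and a $\sigma$-smooth prior on which every $(\epsilon,\delta)$-PAC learner satisfies it.

*Part (a):* In Scenario 1,
$$\mathbb E[\tau]\gtrsim\Big(\frac m{\sigma\epsilon}+\frac K{\sigma^2}\Big)\frac{\mathrm{kl}_\delta}{\log^2K},\qquad\text{and}\qquad \mathbb E[\tau]\gtrsim\frac m{\sigma\epsilon}\mathrm{kl}_\delta\quad\text{if }\epsilon\le\frac\sigma m.$$

*Part (b):* In Scenario 2, with one constraint, provided $\mathrm{kl}_\delta\ge1600\,\sigma^2\log^2(2K)$,
$$\mathbb E[\tau]\gtrsim\frac K{\sigma\epsilon\log K}\,\mathrm{kl}_\delta.$$

The proviso only ensures that the initial pulls do not suffice.

Next we give a bound for each individual polytope. Identify an edge having endpoints $\pi,\pi'$ with the vector $e=\pi-\pi'$. Its *wall* $W_e\subset e^\perp$ is the $(K-1)$-dimensional cone of means for which both endpoints are optimal. Define
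$$f_e=\frac1{\|e\|_2}\int_{W_e}\rho,\qquad\kappa_e=\min_{w\in\Pi}\sum_{a:e_a\ne0}\frac{e_a^2}{w_a},\qquad\mathcal E=\sum_e\kappa_ef_e.$$
Here $f_e$ is the density of ties along $e$, and $\kappa_e$ is the cost of resolving one. In Scenario 1, $\kappa_e=\|e\|_1^2$. We call $\mathcal E$ the *edge complexity*.

**Theorem 3 (Every polytope).** For every $\mathcal F$, every continuous prior density and both scenarios, any family of $(\epsilon,\delta)$-PAC learners satisfies
$$\liminf_{\epsilon\to0}\ \epsilon\,\mathbb E[\tau]\ge\tfrac14\,\mathcal E\,\mathrm{kl}_\delta.$$

Theorem 4 matches this up to a universal constant. Although $\mathcal F$ may have exponentially many edges, $\mathcal E$ is always small.

**Corollary 1.** For a $\sigma$-smooth prior,
$$\mathcal E\le\frac{m+2}\sigma\ \text{ in Scenario 1},\qquad\mathcal E\le\frac{2(m+1)\log(m+3)}\sigma\ \text{ in Scenario 2}.$$
Conversely, for $3\le m\le K$ and the prior $\mathcal N(0,s^2I)$, some polytope with at most $m$ constraints has $\mathcal E\gtrsim m/s$.

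**Impact of constraints.** The prior in Theorem 2(a) has dependent coordinates. Corollary 1 shows that, as $\epsilon\to0$, the factor $m$ also appears with independent ones. It also shows that the factor $K$ in Scenario 2 eventually disappears for each fixed polytope. That factor comes from arms whose permitted exposure is about $\epsilon/\sigma$, which is enough to affect the answer but makes them slow to sample.

## 4 Algorithms

We first discard arms that no feasible policy uses. This preserves both $\mathcal E$ and the smoothness of the prior.

**Algorithm design.** For a compact $P\subset\mathcal F$, a positive vector $N$ and a standard Gaussian vector $g$, let
$$G(P,N)=\mathbb E\max_{\pi,\pi'\in P}\sum_a\frac{(\pi_a-\pi'_a)g_a}{\sqrt{N_a}},\qquad\Gamma(P)=\inf_{w\in\Pi,\,w>0}G(P,w)^2.$$
Both increase with $P$. By Jensen's inequality, $G$ is non-increasing in each $N_a$.

Let $w^\circ$ maximize $\sum_a\log w_a$ over $\Pi$. First-order optimality gives
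$$\sum_a\pi_a/w^\circ_a\le K\qquad\text{for all }\pi\in\mathcal F.\tag{2}$$

Let $y$ be the vector of initial observations. A *run* with confidence $\delta$ has phases $i=J,J-1,\dots,0$, where $J=\lceil\log_2(1/\epsilon)\rceil$. It starts from $P_J=\mathcal F$ and uses
$$\epsilon_i=2^i\epsilon,\qquad\delta_i=2^{-i-2}\delta,\qquad R=\sqrt{2\log(4K/\delta)},\qquad\beta_i=\frac{\epsilon_i}{8KR}.$$

**Component 1: Sampling rule.** Choose $w\in\Pi$ with $w\ge w^\circ/2$ and $G(P_i,w)^2\le4\Gamma(P_i)$. The average of $w^\circ$ and a near-minimizer has these properties. Set
$$n_i=144\,G(P_i,w)^2\log(1/\delta_i)/\epsilon_i^2,$$
and let $\hat\mu_a$ be the mean of $\lfloor n_iw_a\rfloor+1$ fresh rewards from arm $a$.

In Scenario 1, collect these rewards directly. In Scenario 2, call an arm *rare* if $w_a^\circ<\beta_i$. For rare arms use $\hat\mu_a=y_a$ instead, and draw from $w$ until every other arm has enough rewards.

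**Component 2: Elimination and recommendation rule.** Set
$$P_{i-1}=\Big\{\pi\in P_i:\hat\mu^\top\pi\ge\max_{\pi'\in P_i}\hat\mu^\top\pi'-\epsilon_i/2\Big\}.$$
After phase $0$, the run returns any point of $P_{-1}$.

**Component 3: Stopping rule.** Interleave runs $k=1,2,\dots$ with confidences $4^{-k}\delta$, sharing only $y$. After the initial pulls, run $k$ receives the rounds $t\equiv2^{k-1}\pmod{2^k}$. Stop as soon as one run returns a policy, and recommend it.

The algorithm uses neither $\rho$ nor $\sigma$. Its cost depends on the widths of the sets $\mathcal C_u(\mu)$, which we control by an identity.

**Lemma 1 (Conservation lemma).** Let $\Sigma=\mathrm{Diag}(1/N_a)$, and let $v\sim\mathcal N(0,\Sigma)$ be independent of $\mu$. For $u>0$, define the feasible policy
$$\bar\pi_u(\mu)=\frac1u\int_0^u\mathbb E_v\Big[\arg\max_{\pi\in\mathcal C_s(\mu)}v^\top\pi\Big]ds.$$
Then
$$\mathbb E\Big[\Big(\max_{\pi\in\mathcal C_u(\mu)}v^\top(\pi-\pi^*)\Big)^2\Big]=2u\,\mathbb E\big[\zeta(\mu)^\top\Sigma\,\bar\pi_u(\mu)\big].\tag{3}$$
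Consequently,
$$\mathbb E\big[G(\mathcal C_u(\mu),N)^2\big]\le\frac{8u}\sigma\max_{\pi\in\mathcal F}\sum_a\frac{\pi_a}{N_a}.\tag{4}$$

For $\Sigma=I$, the identity says that the mean squared extent of $\mathcal C_u(\mu)$ is $2u$ times the divergence of a vector field with values in $\mathcal F$. Constraints can move this quantity from one instance to another, but its average never exceeds $2u/\sigma$.

Lemma 1 alone gives a cost of order $K/(\sigma\epsilon)$. The next lemma replaces $K$ by $m+1$.

**Lemma 2 (Reduced costs).** For almost every $\mu$, there are a vector $r\ge0$ and a set $S$ of at most $3(m+1)$ arms such that $r^\top\pi\le h(\mu)-\mu^\top\pi$ for all $\pi\in\mathcal F$. They can be chosen so that
$$\mathbb E\sum_{a\notin S}r_a^{-2}\le9K/\sigma^2.$$

**Theorem 4 (Upper bounds).** The algorithm is $(\epsilon,\delta)$-PAC. The following hold for every $\mathcal F$ and every $\sigma$-smooth prior.

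*Part (a):* In Scenario 1,
$$\mathbb E[\tau]\lesssim\Big(\frac{m+1}{\sigma\epsilon}+\frac{K\log^3K}{\sigma^2}\Big)\log\frac1\delta.$$

*Part (b):* In Scenario 2,
$$\mathbb E[\tau]\lesssim\frac K\epsilon\Big(\frac1\sigma+\log^{3/2}K\Big)\log\frac1\delta.$$

*Part (c):* In both scenarios,
$$\limsup_{\epsilon\to0}\ \epsilon\,\mathbb E[\tau]\lesssim\mathcal E\log\frac1\delta.$$

The proofs are in Appendix B. *By Theorems 3 and 4(c), one algorithm is asymptotically optimal up to a universal constant for every polytope, every smooth prior and every $\delta\le1/4$.*

## 5 Conclusions and future directions

On a typical instance, each constraint can multiply the cost of exact identification by about $K/m$. For $\epsilon$-good policies, each one adds at most about $1/(\sigma\epsilon)$ to the worst-case cost. Enforcing even one constraint during exploration can restore the dependence on the number of arms.

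Some gaps remain. The finite-$\epsilon$ bounds differ by powers of $\log K$, and we do not know whether the factor $\log(m+3)$ in Corollary 1 is necessary. We have not analyzed running time. Priors with hard boundaries and unknown constraints are natural next cases.

# Appendix

## A Lower bounds on sample complexity

### A.1 Thin normal cones: Proof of Theorem 1

**Step 1: Folding a polygon.** Let $L=\lfloor(m-3)/2\rfloor$, and let $b$ be the largest even integer with $L(b+1)+3\le K$. Then $2L\ge m-4$ and $b\ge2K/m-3\ge K/m\ge4$.

Let $\alpha_j$ be the fraction $b^{-j}$ of a full turn, and let $\omega_j$ be the unit complex number with argument $\alpha_j$. Introduce variables $x_{j,k}\ge0$ for $1\le j\le L$ and $0\le k\le b$. Put
$$z_j=\sum_kx_{j,k}\,\omega_j^k,\qquad z_j'=\sum_kx_{j,k}\,\omega_j^{k\bmod2}.$$
Impose $z_{j+1}=z_j'$ for $j<L$, and $\sum_kx_{L,k}\le1$.

If $k-k'$ is odd, then $\cos((k-k')\alpha_j)\le\cos\alpha_j$. Expanding squares therefore gives $|z_j|\le|z_j'|$, so $|z_1|\le\dots\le|z_L|\le1$. Since $\cos\alpha_j\ge0$, we also have $\sum_kx_{j,k}\le\sqrt2|z_j'|\le2$.

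Conversely, $z_1$ can be any power of $\omega_L$. Suppose $z_j$ is such a power, with argument in $[0,b\alpha_j]$. Write it as a non-negative combination of two consecutive powers $\omega_j^k,\omega_j^{k+1}$. The map $z_j\mapsto z_j'$ is then a rotation or reflection of their sector onto the sector $[0,\alpha_j]$, and it preserves powers of $\omega_L$. Since $\alpha_j=b\alpha_{j+1}$, we can continue to level $L$, where one variable equal to $1$ suffices.

**Step 2: Embedding in the simplex.** Let $\alpha=\alpha_L$ and $\eta=\alpha^2/(200L)$. Give each $x_{j,k}$ its own arm, of weight $\eta x_{j,k}$. Viewing $z_1$ in $\mathbb R^2$, require $(\pi_1,\pi_2)=(\frac14,\frac14)+z_1/8$. Arm 3 takes the remaining mass, which is non-negative, and all other arms have total weight zero.

There are $2L$ real equations. They can be written as $2L+1$ inequalities, by imposing each in one direction and their sum in the other. With the two remaining inequalities, we have $2L+3\le m$ constraints.

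**Step 3 for Part (a): Every instance is near a tie.** By shifting and scaling, assume $\min_a\mu_a=0$ and $\max_a\mu_a=1$. If $\lambda$ agrees with $\mu$ outside arms 1 and 2, write $\xi(\lambda)=(\lambda_1-\lambda_3,\lambda_2-\lambda_3)$. Then $\lambda^\top\pi$ equals a constant plus $\xi(\lambda)^\top z_1/8$, up to an error of $2L\eta$.

Let $z^*$ be the value of $z_1$ at $\pi^*$. If $\pi^*$ is optimal for $\lambda$, comparison with the best power of $\omega_L$ gives
$$\xi(\lambda)^\top z^*\ge|\xi(\lambda)|\cos(\alpha/2)-32L\eta.$$
Write $\xi=\xi(\mu)$, so $|\xi|^2\le2$. Consider the two instances obtained by moving $\xi$ a distance $2\alpha$ in opposite directions perpendicular to it. If $\pi^*$ were optimal for both, averaging would give
$$|\xi|\ge\sqrt{|\xi|^2+4\alpha^2}\,\cos(\alpha/2)-32L\eta\ge\sqrt{|\xi|^2+\alpha^2}-0.16\,\alpha^2.$$
Here we used $\cos^2(\alpha/2)\ge\max\{\frac12,1-\alpha^2/4\}$. This is impossible, because $\sqrt{|\xi|^2+\alpha^2}-|\xi|\ge\alpha^2/5$.

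So some alternative lies at distance $2\alpha$ from $\mu$, and $T_{\mathcal F}(\mu)\ge1/(2\alpha^2)\ge b^{2L}/80$.

**Step 4 for Part (b): Counting breakpoints.** Fix all means except $\mu_a=t$, and write $\phi(t)=h(\mu)$. By duality,
$$\phi(t)=\min\{c^\top x+z:(x,z)\in Q,\ (B^\top x)_a+z\ge t\},$$
where $Q=\{(x,z):x\ge0,\ (B^\top x)_{a'}+z\ge\mu_{a'}\text{ for }a'\ne a\}$.

The polyhedron $Q\subset\mathbb R^{m+1}$ is pointed and full-dimensional. The epigraph of $\phi$ is a planar linear image of $Q$ plus a quadrant. Hence every breakpoint of $\phi$ comes from a vertex of $Q$.

One distant cut turns $Q$ into a polytope with at most $K+m$ facets and keeps all its vertices. By the upper bound theorem (McMullen, 1970), a $d$-polytope with at most $n$ facets has at most $2\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices. With $k=\lceil m/2\rceil$, the number of breakpoints is therefore at most
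$$V=2\binom{K+k-1}k\le2(11K/m)^{(m+1)/2}.$$

**Step 5 for Part (b): Conclusion.** Smoothness bounds the conditional density of $\mu_a$ by $1/(2\sigma)$. Let $s=p\sigma/(KV)$. With probability at least $1-p$, no coordinate is within $s$ of one of its breakpoints.

In that case $\pi^*$ stays optimal when any one coordinate moves by $\pm s$. By convexity it stays optimal on the Euclidean ball of radius $s/\sqrt K$ around $\mu$. The uniform allocation then gives $T_{\mathcal F}(\mu)\le2K^2/s^2$. ∎

### A.2 Groups of arms: Proof of Theorem 2

**Step 1: The polytope.** Take disjoint groups $A_1,\dots,A_q$ of $k$ arms each. Let $\pi^i$ be uniform on $A_i$, let $x_i=\mu^\top\pi^i$, and set
$$\mathcal F=\Big\{(1-\eta)\pi^1+\eta\sum_it_i\pi^i:t\in\Delta_{q-1}\Big\}.$$
Suppose $x_1$ is largest and $\Delta_i=x_1-x_i>2\epsilon/\eta$. Obtain $\lambda$ by raising every mean in $A_i$ by $2\Delta_i$. A policy loses at least $\eta t_i\Delta_i$ under $\mu$ and at least $\eta(1-t_i)\Delta_i$ under $\lambda$, so none is $\epsilon$-good for both. By (1),
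$$\sum_{a\in A_i}\mathbb E_\mu[N_{a,\tau}]\ge\frac{\mathrm{kl}_\delta}{2\Delta_i^2}.\tag{5}$$

**Step 2: The prior.** Let $b=2\sigma/k$ and $D\ge0$. Define $-\log\rho$, up to a constant, as
$$\frac{|x_1-D|+\sum_{i\ge2}|x_i|}b+\frac1{4\sigma}\sum_i\sum_{a\in A_i}|\mu_a-x_i|+\frac1\sigma\sum_{a\notin\bigcup A_i}|\mu_a|.$$
Each partial derivative is at most $1/\sigma$ in absolute value, so $\rho$ is $\sigma$-smooth. The variables $x_1-D,x_2,\dots,x_q$ are independent Laplace variables of scale $b$.

With probability at least $1/2$, all of them have absolute value at most $b\log(2q)$. For $D=5\max\{\epsilon/\eta,\,b\log(2q)\}$, this puts every $\Delta_i$ with $i\ge2$ in $[3D/5,7D/5]$. Hence
$$\mathbb E[\text{pulls in }A_2\cup\dots\cup A_q]\ge\frac{(q-1)\,\mathrm{kl}_\delta}{8D^2}.\tag{6}$$

**Step 3 for Part (a).** Take $\eta=1$. The choice $k=1$, $q=K$ uses no constraints, and (6) gives the term $K/(\sigma^2\log^2K)$.

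For the other term, let $n=\max\{m-1,2\}$ and keep $qk\le n$. One inequality excludes the unused arms. If $k\ge2$, a cycle of $k$ inequalities forces equal weights within each group. In total there are at most $m$ constraints.

- If $\sigma/\epsilon<n/2$, take $k=\lfloor\sigma/\epsilon\rfloor$ and $q=\lfloor n/k\rfloor\ge2$. Then $D\lesssim\epsilon\log K$ and $q-1\gtrsim m\epsilon/\sigma$. So (6) gives $m\,\mathrm{kl}_\delta/(\sigma\epsilon\log^2K)$, up to a constant.
- Otherwise, which includes the case $\epsilon\le\sigma/m$, take $q=2$, $k=\lfloor n/2\rfloor$ and $D=0$. Since $b\ge2\epsilon$, the event $2\epsilon<x_1-x_2\le4\epsilon$ has probability $\gtrsim\epsilon/b$. So (5) gives $\mathbb E[\tau]\gtrsim m\,\mathrm{kl}_\delta/(\sigma\epsilon)$.

**Step 4 for Part (b).** Take $k=1$, $q=K$ and $\eta=\epsilon/(2\sigma\log(2K))$, so that $D=10\sigma\log(2K)$. The only constraint is $\pi_1\ge1-\eta$. In Scenario 2, the left side of (6) is at most $K-1+\eta\,\mathbb E[\tau]$. Under the proviso, $K-1$ is at most half of the right side, and the claim follows. ∎

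### A.3 Instances near a wall: Proof of Theorem 3

**Step 1: The alternative.** For each edge, fix a compact subset $D_e$ of the relative interior of $W_e$. These sets are pairwise disjoint. Consider
$$\mu=\nu+xe/\|e\|_2^2,\qquad\nu\in D_e,\quad2\epsilon<|x|\le4\epsilon.$$
Orient $e=\pi-\pi'$ so that $x>0$. We may assume $\mathbb E_\mu[\tau]<\infty$.

By convexity of $\Pi$, some $w\in\Pi$ satisfies $\mathbb E_\mu[N_{a,\tau}]\le n_a:=1+w_a\mathbb E_\mu[\tau]$ for all $a$. Put
$$z_a=\frac{e_a/n_a}{\sum_{a'}e_{a'}^2/n_{a'}},\qquad\lambda=\mu-2xz.$$
Then $e^\top z=1$. Also $z$ vanishes off the support of $e$, and $|z_a|\le1/|e_a|$ on it. So $(\mu+\lambda)/2\in W_e$ for all small $\epsilon$, uniformly over $\nu$ and the learner.

**Step 2: Change of measure.** Since $\pi'$ is optimal for $\mu+\lambda$, the losses of any feasible policy under $\mu$ and $\lambda$ sum to at least
$$\mu^\top\pi+\lambda^\top\pi'-(\mu+\lambda)^\top\pi'=x>2\epsilon.$$
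Thus (1) gives $2x^2\ge\mathrm{kl}_\delta\sum_ae_a^2/n_a$.

Mix $w$ with a fixed policy that is positive on every arm used by $\mathcal F$. This gives $w'\in\Pi$ and a constant $C_{\mathcal F}$, depending only on $\mathcal F$, with $n_a\le(\mathbb E_\mu[\tau]+C_{\mathcal F})w'_a$ on those arms. Hence
$$\mathbb E_\mu[\tau]\ge\frac{\kappa_e\,\mathrm{kl}_\delta}{2x^2}-C_{\mathcal F}.$$

**Step 3: Integration.** For small $\epsilon$, the regions belonging to different edges are disjoint. We have $d\mu=d\nu\,dx/\|e\|_2$, and $1/(2x^2)$ integrates to $1/(4\epsilon)$ over the range of $x$. Let $\epsilon\to0$ using continuity of $\rho$, and then let each $D_e$ exhaust the relative interior of $W_e$. ∎

### A.4 Size of the edge complexity: Proof of Corollary 1

**Step 1: A divergence formula.** Let $\Phi$ map vertices of $\mathcal F$ to $\mathbb R^K$. Apply the divergence theorem to $\rho\,\Phi(\pi)$ on the normal cone of each vertex $\pi$. The outer unit normal on $W_e$ is $(\pi'-\pi)/\|e\|_2$. There is no term at infinity, since $\rho$ and $\nabla\rho$ are integrable. Summing over vertices gives
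$$\sum_ef_e\,(\pi-\pi')^\top(\Phi(\pi)-\Phi(\pi'))=\mathbb E[\zeta^\top\Phi(\pi^*)].\tag{7}$$
By counting active constraints, a vertex uses at most $m+1$ arms and an edge at most $m+2$.

**Step 2: Scenario 1.** Here $\kappa_e=\|e\|_1^2\le(m+2)\|e\|_2^2$. With $\Phi(\pi)=\pi$, formula (7) gives $\sum_ef_e\|e\|_2^2\le1/\sigma$.

**Step 3: Scenario 2.** Let $M_a=\max_{\mathcal F}\pi_a$. Set $\Phi_a(\pi)=\log(1+(m+2)\pi_a/M_a)$, or zero if $M_a=0$.

Given an edge, let $w$ put half its weight on the midpoint. Spread the other half equally over policies attaining $M_a$, one for each $a$ in the support of $e$. For such $a$ we have $w_a\ge(x+x')/4$, where $x=\pi_a+M_a/(m+2)$ and $x'=\pi'_a+M_a/(m+2)$.

The logarithmic mean is at most the arithmetic mean, so
$$e_a^2/w_a\le2(x-x')\log(x/x')=2e_a(\Phi_a(\pi)-\Phi_a(\pi')).$$
Now apply (7) with $\|\Phi(\pi^*)\|_1\le(m+1)\log(m+3)$.

**Step 4: Independent Gaussian means.** By Kashin (1977), $\mathbb R^m$ has a subspace $V_0$ of dimension $\lceil m/2\rceil$ on which $\|v\|_1^2\gtrsim m\|v\|_2^2$. Let $\mathcal F$ consist of the policies on the first $m$ arms with $\pi-\mathbf1/m\in V_0$. This takes $\lfloor m/2\rfloor+2\le m$ inequalities.

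Every edge has $\kappa_e\gtrsim m\|e\|_2^2$. Since $\zeta=\mu/s^2$, formula (7) gives $\mathcal E\gtrsim m\,\mathbb E[h(g)]/s$ for a standard Gaussian $g$.

Let $V=V_0\cap\mathbf1^\perp$, which has dimension $D\ge m/4$. Central sections of the unit cube have volume at least one (Vaaler, 1979). Since $\mathcal F$ contains a translate of $V\cap[-1/m,1/m]^m$, its $D$-dimensional volume is at least $(2/m)^D$. A ball of this volume has radius $\gtrsim\sqrt D/m$. Balls minimize mean width at fixed volume (Urysohn's inequality), so $\mathbb E[h(g)]\gtrsim D/m\gtrsim1$. ∎

## B Upper bounds on sample complexity

### B.1 The conservation identity: Proof of Lemma 1

Write $p_s(\mu,v)=\max_{\pi\in\mathcal C_s(\mu)}v^\top\pi$ and $\Psi(\mu,v)=\int_0^up_s(\mu,v)\,ds$.

**Step 1: Restriction to a line.** Fix $\mu$ and $v$, and let $[x_-,x_+]$ be the range of $v^\top\pi$ on $\mathcal F$. Define
$$f(t)=h(\mu+tv),\qquad\ell(t,x)=f(t)-\max\{(\mu+tv)^\top\pi:\pi\in\mathcal F,\ v^\top\pi\ge x\}.$$
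Then $p_s(\mu+tv,v)\ge x$ exactly when $\ell(t,x)\le s$. By Fubini's theorem,
$$\Psi(\mu+tv,v)=ux_-+\int_{x_-}^{x_+}(u-\ell(t,x))_+\,dx.\tag{8}$$
The function $\ell$ is Lipschitz in $t$, uniformly in $x$. So (8) is Lipschitz in $t$.

**Step 2: Differentiation.** The convex function $f$ is differentiable at almost every $t$. Fix such a $t$, and abbreviate $p_s=p_s(\mu+tv,v)$, so that $f'(t)=p_0$.

Let $\varphi(x)=\max\{\mu^\top\pi:\pi\in\mathcal F,\ v^\top\pi=x\}$, which is concave. The maximizers of $\varphi(x)+t'x$ form the set $\partial f(t')$, which converges to $\{p_0\}$ as $t'\to t$.

- If $x<p_0$, then $\ell(t',x)=0$ for $t'$ near $t$.
- If $x>p_0$, concavity gives $\ell(t',x)=f(t')-\varphi(x)-t'x$ for $t'$ near $t$. Hence $\partial_t\ell(t,x)=p_0-x$.

On $[p_0,x_+]$, the function $\ell(t,\cdot)$ is convex, non-negative and zero only at $p_0$, so it is strictly increasing. It is below $u$ for $x<p_u$ and above $u$ for $x>p_u$. Dominated convergence in (8) gives
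$$\frac d{dt}\Psi(\mu+tv,v)=\int_{p_0}^{p_u}(x-p_0)\,dx=\tfrac12(p_u-p_0)^2.$$

**Step 3: Two integrations by parts.** For fixed $v$, the function $\Psi(\cdot,v)$ is bounded, while $\rho$ and $\nabla\rho$ are integrable. Integrating by parts on lines parallel to $v$ gives
$$\tfrac12\int(p_u-p_0)^2\rho\,d\mu=\int\Psi(\mu,v)\,\zeta(\mu)^\top v\,\rho\,d\mu.$$
The map $v\mapsto p_s(\mu,v)$ is Lipschitz, and its gradient is almost everywhere the maximizer over $\mathcal C_s(\mu)$. Gaussian integration by parts therefore gives $\mathbb E_v[v\,\Psi(\mu,v)]=u\Sigma\bar\pi_u(\mu)$. Averaging the last display over $v$ proves (3).

Finally, $G(\mathcal C_u(\mu),N)=2\,\mathbb E_v[p_u-v^\top\pi^*]$. So (4) follows from Jensen's inequality and $\|\zeta\|_\infty\le1/\sigma$. ∎

### B.2 Counting competitive arms: Proof of Lemma 2

**Step 1: A canonical dual solution.** Let $U$ be the span of $\mathbf1$ and the rows of $B$, so $\dim U\le d:=m+1$. For a set $A$ of arms, consider the feasible problem
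$$\min\{h(\theta):\theta\in U,\ \theta_a\ge\mu_a\text{ for all }a\notin A\}.$$
When it is bounded below, let $\theta^A$ be its minimizer of least Euclidean norm. Neither the existence nor the value of $\theta^A$ depends on $(\mu_a)_{a\in A}$.

Duality gives $h(\theta^\emptyset)=h(\mu)$. So $r=\theta^\emptyset-\mu\ge0$ satisfies $r^\top\pi\le h(\mu)-\mu^\top\pi$ on $\mathcal F$. We use two facts.

1. Deleting constraints that are slack at $\theta^A$ does not change the solution. Otherwise a short step toward a better point would remain feasible, and would decrease $h$, or decrease the norm without increasing $h$.
2. For almost every $\mu$, no vector in $U$ agrees with $\mu$ in more than $d$ coordinates.

**Step 2: Few sets are violated.** Call $A$ *violated* if $\theta^A$ exists and $\mu_a>\theta_a^A$ for all $a\in A$.

Let $A$ be violated and $A'\subsetneq A$. Then $\theta^{A'}$ exists, since its problem has more constraints. Some arm of $A\setminus A'$ must be tight at $\theta^{A'}$, since otherwise Fact 1 would give $\theta^A=\theta^{A'}$.

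By Fact 2, every violated set can therefore be built from $\emptyset$ one arm at a time, with at most $d$ choices at each step. In particular, at most $d^3$ triples are violated.

**Step 3: From violated sets to small reduced costs.** Suppose $0<r_a\le s$ for every $a$ in a triple $A$. By Fact 1, $\theta^A=\theta^\emptyset$, so $\mu_a\in[\theta^A_a-s,\theta^A_a)$ for each $a\in A$.

Along any coordinate line, smoothness gives
$$\int_{t-s}^t\rho\le(\exp(s/\sigma)-1)\int_t^\infty\rho.$$
Fix the means outside $A$, which fixes $\theta^A$, and apply this in the three coordinates of $A$. We obtain
$$\mathbb P(0<r_a\le s\text{ for all }a\in A)\le(\exp(s/\sigma)-1)^3\,\mathbb P(A\text{ is violated}).$$
Let $Z(s)=\#\{a:0<r_a\le s\}$. Summing over triples gives $\mathbb E\binom{Z(s)}3\le8d^3(s/\sigma)^3$ for $s\le\sigma$.

**Step 4: Integration.** Let $S$ consist of the $\min\{3d,K\}$ arms with the smallest $r_a$. We may assume $3d<K$. Since $(Z-2d)_+\le\frac6{4d^2}\binom Z3$, we have $\mathbb E(Z(s)-2d)_+\le12d(s/\sigma)^3$ for $s\le\sigma$. At most $d$ arms have $r_a=0$, so
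$$\mathbb E\sum_{a\notin S}r_a^{-2}\le\int_0^\infty\frac2{s^3}\,\mathbb E(Z(s)-2d)_+\,ds\le\frac{24d+K}{\sigma^2}\le\frac{9K}{\sigma^2}.\qquad∎$$

### B.3 Upper bound for the algorithm: Proof of Theorem 4

**Step 1: Defining the good event.** Consider one run with confidence $\delta$. With probability at least $1-\delta/2$, we have $\|y-\mu\|_\infty\le R$. By (2), any feasible policy puts mass at most $K\beta_i$ on rare arms. These arms then contribute at most $2RK\beta_i=\epsilon_i/4$ to $(\hat\mu-\mu)^\top(\pi-\pi')$.

Let $X$ be the largest contribution of the other arms over $\pi,\pi'\in P_i$. It is zero if $P_i$ is a point. Otherwise, given the past, $X$ is the supremum of a centered Gaussian process, and its conditional mean satisfies $\bar X\le G(P_i,w)/\sqrt{n_i}$.

Since $X$ dominates the absolute value of each variable of the process, their largest standard deviation $\varsigma$ is at most $1.26\bar X$. We use the inequality $\mathbb P(X>\bar X+\varsigma t)\le\exp(-t^2/2)$ (Boucheron et al., 2013, Theorem 5.8). With probability at least $1-\delta_i$,
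$$X\le3\bar X\sqrt{\log(1/\delta_i)}\le\epsilon_i/4.$$
Call the run *good* if all these events hold. This has probability at least $1-\delta$.

**Step 2: Correctness.** In a good run, all reward differences within $P_i$ are estimated to within $\epsilon_i/2$. By induction, any optimal policy $\pi^*$ satisfies $\pi^*\in P_{i-1}\subset\mathcal C_{\epsilon_i}(\mu)$. So a good run returns an $\epsilon$-good policy. Every run ends almost surely, and all interleaved runs are good with probability at least $1-\sum_k4^{-k}\delta\ge1-\delta$.

**Step 3: Length of a phase.** In Scenario 1, phase $i$ uses at most $n_i+K$ pulls.

In Scenario 2, let $\beta=\max\{\beta_i,\min_aw_a^\circ\}$. Every non-rare arm has $w_a\ge\beta/2$. By the Chernoff bound, a block of $\lceil2n_i+16\log(2K)/\beta\rceil$ draws leaves a given such arm short with probability at most $1/(2K)$. So the phase lasts at most two blocks in expectation.

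**Step 4: Bounding the stopping time.** Put $\Gamma_i=\Gamma(\mathcal C_{2\epsilon_i}(\mu))$ for $i<J$ and $\Gamma_J=\Gamma(\mathcal F)$. Define
$$H(\mu)=H_0+\sum_{i=0}^J(i+2)\frac{\Gamma_i}{\epsilon_i^2},$$
where $H_0=K(J+1)$ in Scenario 1, and in Scenario 2
$$H_0=\log K\cdot\min\Big\{\frac{K\sqrt{\log K}}\epsilon,\ \frac{J+1}{\min_aw_a^\circ}\Big\}.$$

Imagine each run carried to completion with its own randomness. Let $\tau_k$ count the pulls of run $k$ in phase $J$ and in those phases that start with $P_i\subset\mathcal C_{2\epsilon_i}(\mu)$. For a good run, this counts all its pulls. By Step 3, the conditional mean of $\tau_k$ given $y$ and the other runs is $\lesssim H(\mu)\log(4^k/\delta)$.

Almost surely some run is good. If $k$ is the first, then $\tau\le K+2^k\tau_k$. For $k\ge2$ this requires run $k-1$ to be bad, which has probability at most $4^{1-k}$. Therefore
$$\mathbb E_\mu[\tau]\lesssim K+H(\mu)\sum_k2^k4^{1-k}\log\frac{4^k}\delta\lesssim K+H(\mu)\log\frac1\delta.\tag{9}$$

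**Step 5 for Part (b).** By (2) and Cauchy–Schwarz, $\sum_a\pi_a/\sqrt{w_a^\circ}\le\sqrt K$ on $\mathcal F$. Combining this with (4) for $N=w^\circ$, we obtain, in both scenarios,
$$\Gamma(\mathcal F)\lesssim K\log K,\qquad\mathbb E\,\Gamma(\mathcal C_u(\mu))\le8Ku/\sigma.\tag{10}$$
Substituting in (9) and summing over $i$ proves Part (b).

**Step 6 for Part (a).** Take $r$ and $S$ from Lemma 2, and let $W=G(\mathcal C_u(\mu),\mathbf1)$. We may assume $W>0$. Set
$$N_a=W^2\quad(a\in S),\qquad N_a=\frac{8u^2\log K}{r_a^2}\quad(a\notin S).$$
The coordinates in $S$ contribute at most $1$ to $G(\mathcal C_u(\mu),N)$. Since $r^\top\pi\le u$ on $\mathcal C_u(\mu)$, the others contribute at most
$$2\,\mathbb E\Big[\max_{a\notin S}(g_a)_+\Big]\Big/\sqrt{8\log K}\le1.$$
Normalizing $N$ gives $\Gamma(\mathcal C_u(\mu))\le4\sum_aN_a$. By Lemmas 1 and 2,
$$\mathbb E\,\Gamma(\mathcal C_u(\mu))\le\frac{96(m+1)u}\sigma+\frac{288\,u^2K\log K}{\sigma^2}.\tag{11}$$

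Let $I=\lceil\log_2(\sigma/\epsilon)\rceil$. Use (11) for $i<I$, and $\Gamma_i\le\Gamma(\mathcal F)$ for $i\ge I$. This yields
$$\mathbb E\,H(\mu)\lesssim\frac{m+1}{\sigma\epsilon}+\frac{(I+2)^2K\log K}{\sigma^2}.$$
If $\sigma/\epsilon\le K^4$, then $I+2\lesssim\log K$. Otherwise $(I+2)^2K\log K\lesssim\sigma/\epsilon$, and the first term absorbs the second. Part (a) follows from (9).

**Step 7 for Part (c): Reduction to one edge.** From here on, $O(\cdot)$ may depend on $\mathcal F$ and $\rho$. We may assume $\mathcal F$ has at least two vertices. Order them as $\pi^{(1)},\pi^{(2)},\dots$ by decreasing reward, with gaps $\Delta_j=\mu^\top(\pi^{(1)}-\pi^{(j)})$. Almost surely there are no ties. Then $e=\pi^{(1)}-\pi^{(2)}$ is an edge, because $\pi^{(2)}$ has an improving neighbor.

Let $t_j=\min\{1,u/\Delta_j\}$, with $t_3=0$ if there are only two vertices. Then
$$\mathcal C_u(\mu)\subset\pi^{(1)}+\sum_{j\ge2}[0,t_j]\,(\pi^{(j)}-\pi^{(1)}).$$
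The width $G$ is additive under Minkowski sums. Using the average of $w^\circ$ and a minimizer for $\kappa_e$, we get
$$\Gamma(\mathcal C_u(\mu))\le4\kappa_et_2^2+O(t_3^2).$$

Any three vertices are affinely independent. The image of $\rho$ under a surjective linear map has a log-Lipschitz density, which is therefore bounded. Hence $\mathbb P(\Delta_3\le s)=O(s^2)$ and $\mathbb E[t_3^2]=O(u^2\log(1/u))$.

**Step 8 for Part (c): Obtaining the asymptotic bound.** Fix an edge $e$, and let $E_e$ be the event that its endpoints are the two best vertices. Write $\mu=\nu+uze/\|e\|_2^2$ with $\nu\perp e$. The region $|uz|>1$ contributes at most $u^2$ to $\mathbb E[t_2^2\mathbf1_{E_e}]$.

Elsewhere $\rho(\mu)=O(\rho(\nu))$, and $\rho$ is integrable on $e^\perp$. For $\nu\notin W_e$ and fixed $z$, the event $E_e$ fails once $u$ is small. Dominated convergence gives
$$\limsup_{u\to0}\frac{\mathbb E[t_2^2\mathbf1_{E_e}]}u\le f_e\int_{\mathbb R}\min\{1,z^{-2}\}\,dz=4f_e.$$
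Thus $\limsup_{u\to0}\mathbb E\,\Gamma(\mathcal C_u(\mu))/u\le16\,\mathcal E$.

The term $H_0$ and phase $J$ contribute $O(J+1)$ to $H$, so
$$\epsilon\,\mathbb E\,H(\mu)=\sum_{i<J}(i+2)2^{1-i}\,\frac{\mathbb E\,\Gamma(\mathcal C_{2\epsilon_i}(\mu))}{2\epsilon_i}+O(\epsilon(J+1)).$$
By (10), the ratios are bounded by $8K/\sigma$, so we may take the upper limit term by term. Together with (9), this proves Part (c). ∎
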